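# Kriging Over Space Under Stationarity in Time Alone: The Exact Minimax Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random field is not stationary over space, its kriging weights are commonly learned from a record that is stationary in time. We determine what such a record is worth when its temporal dependence is unrestricted. A missing value of a Gaussian field is to be predicted from $m$ other sites, and all sites are observed at $n$ times on either side of it. No mixing, ergodicity, spectral density or eigenvalue bound is assumed. As $m/n\to\alpha\in[0,1)$, the minimax ratio of the mean squared prediction error to the kriging variance converges to $(1-\alpha)^{-2}$. The ratio is infinite when $m>n$. For independent replicates the limit is $(1-\alpha/2)^{-1}$, so arbitrary dependence multiplies the cost of learning by four when $\alpha$ is small. Plug-in kriging does not attain the limit, but an aggregation over sliding time windows does. We also prove a finite sample bound of the optimal order $m/n$ for the excess, and apply it to fields with a latent low-dimensional structure. The proofs rest on two new properties of the leverages of an arbitrary stationary Gaussian design.

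## 1 Introduction

The best linear predictor of a spatial field depends on covariances that are seldom known. One way to learn them is to assume stationarity over space. Another, natural for monitoring networks, is to leave the spatial covariance free and use the successive time points as replicates; see Sampson and Guttorp (1992) and Cressie and Wikle (2011). Huang, Yao and Zhang (2016) develop the second approach nonparametrically through latent factors, and improve their predictors by aggregating over random partitions of the sites. Their premise is that stationarity in time can replace stationarity over space. Their theory needs more than this premise, namely a polynomial rate of $\alpha$-mixing. Such a rate is hard to verify, and environmental records often vary on time scales as long as the record itself.

The theory of least squares shows why the extra condition is customary. For independent observations the minimax prediction risk is known exactly (Stein, 1960; Mourtada, 2022). For dependent observations the sharp results assume martingale errors (Simchowitz et al., 2018), short memory (Ing and Wei, 2003), or a record much longer than the mixing time (Ziemann et al., 2023). Kriging errors need not be martingale differences. Without that property, the worst-case error of the fitted coefficients grows with the mixing time (Nagaraj et al., 2020). Prediction within the observed realization can be easier than estimation, however. Han, Jana and Wu (2023) and Han, Jiang and Wu (2024) use this to forecast Markov and hidden Markov chains without mixing, at rates that are optimal up to constants and carry a logarithmic factor.

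In this paper we find the exact cost of relying on stationarity alone for kriging over space. Let $\mathcal R(m,n)$ be the minimax ratio of the mean squared error to the kriging variance, over all stationary Gaussian records with $m$ predictor sites and $n$ times on either side of the target. We prove that

$$
\mathcal R(m,n)\to(1-\alpha)^{-2}\qquad\text{as } n\to\infty,\quad m/n\to\alpha\in[0,1),
$$

and that $\mathcal R(m,n)-1$ is of exact order $m/n$ whenever $n/m$ exceeds an absolute constant. Hence the kriging variance is asymptotically attainable, uniformly over all forms of dependence, if and only if $m=o(n)$. The class contains processes whose covariances cannot be estimated consistently. To our knowledge, neither the limit nor the order was known for it.

The argument has three parts. First, we fit least squares in every time window containing the target and combine the fits according to their leverages. The error is then a ratio $\bar r/(1-\bar h)$, and stationarity controls $E\bar r^2$ and $E\bar h$. Averaging over shifts is the device of the two forecasting papers above. For a deterministic shift-invariant space it underlies the inequalities of Borwein and Erdélyi (2000) and the reproducing filters of Ostrovskii (2024). Leverage corrections for independent data appear in Forster and Warmuth (2002). Secondly, we show that the leverages of every stationary Gaussian design are, on average over time, asymptotically deterministic. This takes the place of a law of large numbers for the sample covariance. Thirdly, we bound high moments of the leverages and show that little of the residual sum of squares comes from very large residuals. These bounds control the rare events that could otherwise make the mean squared error infinite.

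Section 2 sets up the problem and Section 3 constructs the predictors. The main results are in Section 4, which ends with the application to latent low-dimensional structures. The longer proofs are collected in the Appendix.

## 2 Models

### 2.1 Setting

Let $y_t(\mathbf s)$, $t\in\mathbb Z$, be a spatio-temporal process, and write $y_t=y_t(\mathbf s_0)$ for its value at a target site. Let $\mathbf z_t$ be an $m\times1$ vector holding the values at other sites, or fixed linear summaries of them. We predict $y_0$ from

$$
\{\mathbf z_t: |t|\le n\},\qquad \{y_t: 1\le|t|\le n\}. \tag{2.1}
$$

This is the kriging of a missing value considered in Section 4.3 of Huang, Yao and Zhang (2016). Throughout, $N=n+1$.

> **Condition 1.** The process $(\mathbf z_t,y_t)$ is strictly stationary with finite second moments.
>
> **Condition 2.** The process $(\mathbf z_t,y_t)$ is Gaussian with mean zero.

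Let $\boldsymbol\beta$ minimize $E(y_t-\boldsymbol\beta'\mathbf z_t)^2$, and put

$$
e_t=y_t-\boldsymbol\beta'\mathbf z_t,\qquad \sigma^2=Ee_t^2 .
$$

Thus $\sigma^2$ is the error of kriging over space with known covariances. The process $e_t$ may have any serial dependence, and it may be correlated with $\mathbf z_u$ for $u\ne t$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_k$ for the $L_k$ norm of a random variable. The column space of $\mathbf M$ is $\mathcal M(\mathbf M)$. The letter $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$. Both may change from line to line.

### 2.2 Minimax efficiency

Following Stein (1999), we compare predictors through ratios of mean squared errors. Define

$$
\mathcal R(m,n)=\inf_{\hat y}\ \sup\ \frac{E(\hat y-y_0)^2}{\sigma^2}. \tag{2.2}
$$

The infimum is over all measurable functions of the data (2.1). The supremum is over all processes satisfying Conditions 1 and 2 with $\sigma>0$.

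If the time points are known to be independent and $2n>m+1$, the minimax ratio is $1+m/(2n-m-1)$. It is attained by plug-in kriging, that is, by least squares on the $2n$ complete observations (Stein, 1960; Mourtada, 2022).

Under dependence, plug-in kriging loses a constant factor even for $m=1$. Let $g_0,g_1,g_2$ be independent standard normal variables, and take $z_t=g_0$ and $y_t=g_1\cos\omega t+g_2\sin\omega t$ with $\omega=3\pi/(2n)$. Then $\sigma=1$ and the plug-in predictor is $g_1n^{-1}\sum_{t=1}^n\cos\omega t$. Its mean squared error tends to $\{1+2/(3\pi)\}^2\approx1.47$.

## 3 Kriging

### 3.1 Aggregating via sliding windows

Let $w\ge0$ be a nonzero weight function vanishing outside $\{0,\dots,n\}$, and put $W=\sum_jw(j)$. For each $j$ with $w(j)>0$, the $j$th window gives time $t$ the weight $w(t+j)$. Let $\hat y_j$ be the prediction of $y_0$ from the weighted least squares fit with time 0 left out. The leverage of time 0 in this window is

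$$
h_j=w(j)\,\mathbf z_0'\Big\{\sum_tw(t+j)\mathbf z_t\mathbf z_t'\Big\}^{+}\mathbf z_0\in[0,1].
$$

Here the sum includes $t=0$, and we use Moore–Penrose inverses wherever needed. Both $\hat y_j$ and $h_j$ are computable from (2.1). Define

$$
\bar h=\frac1W\sum_jw(j)h_j,\qquad
\tilde y_w=\frac{\sum_jw(j)(1-h_j)\hat y_j}{\sum_jw(j)(1-h_j)}, \tag{3.1}
$$

with $\tilde y_w=0$ if $\bar h=1$. For the analysis, let $r_j$ be the residual at time 0 when that time is included in the $j$th fit, and put $\bar r=W^{-1}\sum_jw(j)r_j$.

**Proposition 1.** *Under Condition 1,*

$$
(1-\bar h)(y_0-\tilde y_w)=\bar r,\qquad E\bar r^2\le\sigma^2,\qquad E\bar h\le \frac{m\max_jw(j)}{W}. \tag{3.2}
$$

The first assertion follows by summing the leave-one-out identities $r_j=(1-h_j)(y_0-\hat y_j)$. By stationarity, $(r_j,h_j)$ has the law of the residual and the leverage at time $j$ in the single fit with weights $w(t)$. The leverages of that fit sum to at most $m$, which gives the third assertion. Its weighted residual sum of squares is at most $\sum_tw(t)e_t^2$. Hence $E\bar r^2\le W^{-1}\sum_jw(j)Er_j^2\le\sigma^2$, and Proposition 1 is proved.

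We write $\tilde y_{\rm flat}$ for the predictor with $w(j)=1$, and $\tilde y_{\rm tri}$ for the one with $w(j)=\min(j,n-j)$, where $0\le j\le n$.

### 3.2 A safeguarded predictor

For flat weights $E\bar h\le m/N$. If $\bar h$ were deterministic, (3.2) would bound the risk by $\sigma^2(1-m/N)^{-2}$. As $\bar h$ is observed, we can turn to longer windows when it is too large.

Let $m<n$. For an interval $I$ of times containing 0, let $\hat y_I$ be the ordinary least squares prediction of $y_0$ fitted on $I\setminus\{0\}$. Let $\mathcal I$ be the family of intervals $[-u,v]$ with integers $u,v$ between $\lceil(n+m)/2\rceil$ and $n$. With $\bar h$ computed from flat weights, put

$$
\tilde y=\begin{cases}\tilde y_{\rm flat}, & \text{if } \bar h\le m/N+N^{-0.05},\\[2pt] |\mathcal I|^{-1}\sum_{I\in\mathcal I}\hat y_I, &\text{otherwise.}\end{cases} \tag{3.3}
$$

This requires $O(n^2)$ least squares fits and no knowledge of the process.

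## 4 Asymptotic properties

### 4.1 On leverages

Define

$$
q_\tau=\sup_{\mathbf b}\Big\{2\mathbf b'\mathbf z_0-\sum_{1\le|t|\le\tau}(\mathbf b'\mathbf z_t)^2\Big\}\in[0,\infty].
$$

When $\mathbf V=\sum_{1\le|t|\le\tau}\mathbf z_t\mathbf z_t'$ is invertible, $q_\tau=\mathbf z_0'\mathbf V^{-1}\mathbf z_0$. In all cases $q_\tau=h/(1-h)$, where $h$ is the leverage of time 0 in $[-\tau,\tau]$. In the next two propositions, $\mathbf z_t$ is any $m$-variate stationary Gaussian process with mean zero.

**Proposition 2.** *Let $\delta\in(0,1]$. For integers $k\ge\delta m$ and $\tau>m+7k$,*

$$
\|q_\tau\|_k\le C_\delta\,\frac{m+7k}{\tau-m-7k}.
$$

**Proposition 3.** *Let $m\le N$, let $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_N)'$, and let $\mathbf H$ be the orthogonal projection onto $\mathcal M(\mathbf Z)$. Then*

$$
\frac1N\sum_{t=1}^N{\rm Var}(H_{tt})\le CN^{-1/4}.
$$

**Remark 1.** Bounds of this type are usually derived from a lower bound on the sample covariance relative to the population covariance. No such bound holds here. If $\mathbf z_t$ is constant in time, the population covariance may be the identity while $\mathbf V$ has rank one.

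### 4.2 On kriging

**Theorem 1.**

*(i) For all $m\le n$, $\mathcal R(m,n)\ge(1-m/N)^{-2}$. For $m>n$, $\mathcal R(m,n)=\infty$.*

*(ii) Let $\delta\in(0,1)$ and $m\le(1-\delta)n$. Under Conditions 1 and 2, for all $n\ge C_\delta$,*

$$
E(\tilde y-y_0)^2\le\sigma^2\big\{(1-m/N)^{-2}+C_\delta n^{-0.03}\big\}.
$$

*Consequently $\mathcal R(m,n)\to(1-\alpha)^{-2}$ as $n\to\infty$ with $m/n\to\alpha\in[0,1)$, and $\tilde y$ is asymptotically minimax.*

We have not tried to optimize the remainder in (ii). When $m$ is much smaller than $n$, the next theorem gives the correct order.

**Theorem 2.** *Under Conditions 1 and 2, for all $m\ge1$ and $n\ge Cm$,*

$$
E(\tilde y_{\rm tri}-y_0)^2\le\sigma^2(1+Cm/n).
$$

*Hence $2m/(n+1)\le\mathcal R(m,n)-1\le Cm/n$ in this range.*

**Remark 2.** (i) The constant $(1-m/N)^{-2}$ is the factor in generalized cross-validation (Golub, Heath and Wahba, 1979). The least favourable process explains why the excess is four times that for independent data when $\alpha$ is small. It has period $N$, so the future repeats the past and half of the record is wasted. Its kriging error also has no power at the frequencies of $\mathbf z_t$. This lowers $\sigma^2$ by the factor $1-m/N$ without helping a predictor that does not know $\boldsymbol\beta$.

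(ii) Theorem 1(i) remains true if the supremum in (2.2) is restricted to processes that have a white noise component at every site and are independent beyond some finite, unspecified lag. A qualitative mixing assumption therefore does not improve the limit.

(iii) Unknown site means are handled by adding an intercept and replacing $m$ by $m+1$. Indeed the predictors depend on the regressors only through column spaces, and a constant column spans the same space as an independent Gaussian process that is constant in time.

(iv) Gaussianity is used in both theorems, though not in Proposition 1. The results concern a time with $n$ observations on both sides. They identify the leading term $2m/n$ of the excess when $n^{0.97}\ll m\ll n$. For smaller $m$ they identify only its order.

### 4.3 On latent low-dimensional structures

The number $p$ of available sites may far exceed $n$. Consider the model of Huang, Yao and Zhang (2016),

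$$
y_t(\mathbf s)=\xi_t(\mathbf s)+\varepsilon_t(\mathbf s),\qquad \xi_t(\mathbf s)=\mathbf a(\mathbf s)'\mathbf x_t. \tag{4.1}
$$

We let $\mathbf x_t$ be any $d$-variate stationary Gaussian process with mean zero. The nuggets $\varepsilon_t(\mathbf s)\sim N(0,\sigma(\mathbf s)^2)$, with $\sigma(\mathbf s)>0$, are independent of each other and of the factors.

Let $\mathbf y_t$ collect the observations at sites $\mathbf s_1,\dots,\mathbf s_p$ distinct from $\mathbf s_0$. Let $\mathbf A$ be their $p\times d$ loading matrix and $\mathbf D$ their nugget covariance matrix. We take $\mathbf z_t=\mathbf B'\mathbf y_t$ for a fixed $p\times m$ matrix $\mathbf B$. Let $\mathbf P$ be the projection onto $\mathcal M(\mathbf D^{1/2}\mathbf B)$, and let the columns of $\mathbf O$ be an orthonormal basis of $\mathcal M(\mathbf D^{-1/2}\mathbf A)$. Put

$$
\gamma=\lambda_{\min}(\mathbf O'\mathbf P\mathbf O),\qquad \Lambda=\min_{\mathbf c}E\{\xi_0(\mathbf s_0)-\mathbf c'\mathbf y_0\}^2 .
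$$

**Corollary 1.** *Under (4.1), if $\gamma>0$ and $n\ge Cm$, then*

$$
E\{\tilde y_{\rm tri}-\xi_0(\mathbf s_0)\}^2\le(1+Cm/n)\,\Lambda/\gamma+C\sigma(\mathbf s_0)^2m/n .
$$

**Remark 3.** Suppose that the domain is compact, the loadings are continuous and linearly independent, and $\sigma(\cdot)$ is continuous. Suppose also that the empirical distribution of the sites converges to a law with full support. Then $p^{-1}\mathbf A'\mathbf D^{-1}\mathbf A$ has a positive definite limit, and generalized least squares gives

$$
\Lambda\le\mathbf a(\mathbf s_0)'(\mathbf A'\mathbf D^{-1}\mathbf A)^{-1}\mathbf a(\mathbf s_0)=O(p^{-1}).
$$

Let $\mathbf B$ consist of the indicators of the cells of a fixed partition of the domain. For large $p$, $1-\gamma$ is at most a constant times the squared oscillation of $\mathbf a(\cdot)/\sigma(\cdot)^2$ within cells. Any sufficiently fine partition therefore gives a mean squared error $O(p^{-1}+n^{-1})$, uniformly over the strength and the dynamics of the factors. For a site with no record of its own, one may average the predictions at neighbouring sites, as those authors do, at the cost of an additional interpolation error.

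## References

Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Mathematische Annalen*, **316**, 39–60.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cressie, N. and Wikle, C. K. (2011). *Statistics for Spatio-Temporal Data*. Wiley.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, **64**, 76–102.

Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, **21**, 215–223.

Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory*, **69**.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

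Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent low-dimensional structures. arXiv:1609.06789.

Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis*, **85**, 130–155.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, **50**, 2157–2178.

Nagaraj, D., Wu, X., Bresler, G., Jain, P. and Netrapalli, P. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *Advances in Neural Information Processing Systems*, **33**.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, **166**, 1175–1194.

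Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv preprint.

Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. *Journal of the American Statistical Association*, **87**, 108–119.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*. Stanford University Press.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Theiler, J., Eubank, S., Longtin, A., Galdrikian, B. and Farmer, J. D. (1992). Testing for nonlinearity in time series: the method of surrogate data. *Physica D*, **58**, 77–94.

Ziemann, I., Tu, S., Pappas, G. J. and Matni, N. (2023). The noise level in linear regression with dependent data. arXiv:2305.11165.

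## Appendix: Technical proofs

We use four standard inequalities. The first is in Janson (1997, Chapter 5), and the others are in Boucheron, Lugosi and Massart (2013).

- *Hypercontractivity.* A polynomial $G$ of degree at most $m$ in jointly Gaussian variables satisfies $\|G\|_u\le(u-1)^{m/2}\|G\|_2$ for $u\ge2$.
- *Poincaré inequality.* A Lipschitz function $G$ of independent standard normal variables satisfies ${\rm Var}(G)\le E\|\nabla G\|^2$.
- *Efron–Stein inequality.* Let $G$ be a function of independent variables, and let $G^{(j)}$ be its value after the $j$th is resampled. Then ${\rm Var}(G)\le\sum_jE(G-G^{(j)})_+^2$.
- *Bounded differences.* If moreover $|G-G^{(j)}|\le c_j$ for constants $c_j$, then $P(|G-EG|>x)\le2\exp(-2x^2/\sum_jc_j^2)$.

**Proof of Proposition 2.** The variable $q_\tau$ is a lower semicontinuous function of the $\mathbf z_t$. By Fatou's lemma, we may add a small independent white noise and assume that $\mathbf V$ is almost surely invertible. We reduce the problem to a scalar process by drawing a random direction. Random directions are also used, in a different way, by Oliveira (2016) and Mourtada (2022).

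*Step 1: a fixed direction.* Let $T=\{t:1\le|t|\le\tau\}$. For fixed $\mathbf b\in\mathbb R^m$ put $f_t=\mathbf b'\mathbf z_t$, and let $\mathbf K$ be the covariance matrix of $\mathbf f=(f_t)_{t\in T}$. Define

$$
\nu(\mathbf b)={\rm tr}\{\mathbf K(\mathbf I+\mathbf K)^{-1}\},\qquad
v(\mathbf b)=\min_{\mathbf c}\{{\rm Var}(f_0-\mathbf c'\mathbf f)+\|\mathbf c\|^2\}.
$$

Thus $v(\mathbf b)$ is the conditional variance of $f_0$ when $\mathbf f$ is observed in independent standard normal noise. The definition shows that $v(\lambda\mathbf b)\le\lambda^2v(\mathbf b)$ for $\lambda\ge1$.

If $f_0$ is also observed in noise, its conditional variance becomes $v/(1+v)$. This can only increase if we keep just the observations in one of the $\tau$ intervals of length $\tau$ containing 0. By stationarity, those $\tau$ conditional variances sum to ${\rm tr}\{\mathbf K_1(\mathbf I+\mathbf K_1)^{-1}\}$, where $\mathbf K_1$ is the covariance matrix of $(f_1,\dots,f_\tau)$. By eigenvalue interlacing this trace is at most $\nu(\mathbf b)$. With $M=m+7k$ we obtain

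$$
\nu(\mathbf b)\le M\quad\Longrightarrow\quad v(\mathbf b)\le M/(\tau-M). \tag{A.1}
$$

*Step 2: a random direction.* Given the process, draw $\mathbf b\sim N(\mathbf 0,\mathbf V^{-1})$. Put $\Delta=(\det\mathbf V)^{1/2}$. Since $\mathbf b'\mathbf V\mathbf b=\|\mathbf f\|^2$, the conditional law of $(\mathbf z_t)_{|t|\le\tau}$ given $\mathbf b$ is proportional to $\Delta\,dP_{\mathbf b}$, where $dP_{\mathbf b}\propto\exp(-\|\mathbf f\|^2/2)\,dP$. The law $P_{\mathbf b}$ is Gaussian with mean zero. Under it, $f_0$ has variance $v(\mathbf b)$ and $\mathbf f$ has covariance $\mathbf K(\mathbf I+\mathbf K)^{-1}$.

By the Cauchy–Binet formula, $\Delta^2$ is a sum of squares of polynomials of degree $m$. Hypercontractivity and Minkowski's inequality give $\|\Delta\|_u\le(u-1)^{m/2}\|\Delta\|_2$ under $P_{\mathbf b}$. Combining the case $u=4$ with $\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}$ gives $\|\Delta\|_2\le3^m\|\Delta\|_1$. Now take $u=1+1/\delta$ and recall that $m\le k/\delta$. Hölder's inequality yields, for every $G\ge0$,

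$$
E(G\mid\mathbf b)\le C_\delta^k\,(E_{\mathbf b}G^{1+\delta})^{1/(1+\delta)}\le C_\delta^k\,(E_{\mathbf b}G^2)^{1/2}. \tag{A.2}
$$

Given the process, $f_0\sim N(0,q_\tau)$. Applying (A.2) to $G=f_0^{2k}$ gives

$$
(2k-1)!!\,Eq_\tau^k\le C_\delta^k\{(4k-1)!!\}^{1/2}\,E\,v(\mathbf b)^k .
$$

Since $(4k-1)!!/\{(2k-1)!!\}^2=\binom{4k}{2k}/\binom{2k}{k}\le4^k$, it follows that

$$
\|q_\tau\|_k\le C_\delta\|v(\mathbf b)\|_k. \tag{A.3}
$$

*Step 3: rescaling.* Let $\rho$ be the smallest $\lambda\ge1$ with $\nu(\mathbf b/\lambda)\le M$. By Step 1, $v(\mathbf b)\le\rho^2M/(\tau-M)$. Comparing the conditional densities of $\mathbf b/\lambda$ and $\mathbf b$ given the process, we find for $\lambda\ge1$ that

$$
P(\rho>\lambda)\le P\{\nu(\mathbf b/\lambda)>M\}
=\lambda^mE\big[1\{\nu(\mathbf b)>M\}\,e^{-(\lambda^2-1)\|\mathbf f\|^2/2}\big].
$$

The eigenvalues $\nu_i$ of $\mathbf K(\mathbf I+\mathbf K)^{-1}$ lie in $[0,1]$. Hence for $x\ge0$,

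$$
E_{\mathbf b}\,e^{-x\|\mathbf f\|^2/2}=\prod_i(1+x\nu_i)^{-1/2}\le(1+x)^{-\nu(\mathbf b)/2}.
$$

Use this in the first inequality of (A.2), with $x=(1+\delta)(\lambda^2-1)$. As $1+x\ge\lambda^2$ and $M\ge(1+\delta)(m+3k)$,

$$
P(\rho>\lambda)\le C_\delta^k\lambda^{m-M/(1+\delta)}\le C_\delta^k\lambda^{-3k}.
$$

Integration gives $E\rho^{2k}\le1+2C_\delta^k$. Together with (A.3), this proves the proposition. ∎

Proposition 3 needs two lemmas. The first shows that suitably spread averages of the entries of $\mathbf H$ are nearly deterministic. The second supplies random filters that turn a single leverage into such an average while nearly preserving the law of the process.

**Lemma 1.** *Let $\mathbf H$ be as in Proposition 3. Let $\mathbf D_1,\dots,\mathbf D_N$ be deterministic non-negative definite matrices with $\sum_t\mathbf D_t\preceq\mathbf I$, ${\rm tr}\,\mathbf D_t\le1$ and $\|\mathbf D_t\|\le\kappa$. Then*

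$$
\sum_t{\rm Var}\{{\rm tr}(\mathbf H\mathbf D_t)\}\le32m\sqrt\kappa .
$$

**Proof.** For Hermitian $\mathbf M$, the Cauchy–Schwarz inequality gives

$$
\sum_t\{{\rm tr}(\mathbf M\mathbf D_t)\}^2\le\sum_t{\rm tr}(\mathbf D_t)\,{\rm tr}(\mathbf M^2\mathbf D_t)\le\|\mathbf M\|_F^2. \tag{A.4}
$$

This settles the case $\kappa>1/4$, so let $\eta=\sqrt\kappa\in(0,1/2]$. Let $\mathbf Z_1$ be an independent copy of $\mathbf Z$, and let $\mathbf H^\eta$ be the projection onto the complex column space of $\mathbf Z+i\eta\mathbf Z_1$. By (A.4), it suffices to prove

$$
E\|\mathbf H^\eta-\mathbf H\|_F^2\le8\eta m,\qquad
\sum_t{\rm Var}\{{\rm tr}(\mathbf H^\eta\mathbf D_t)\}\le8\kappa m/\eta. \tag{A.5}
$$

*Step 1: differentiation.* Fix $\epsilon>0$. For a complex $N\times m$ matrix $\mathbf X$ put

$$
F(\mathbf X)=\log\det(\mathbf X^*\mathbf X+\epsilon\mathbf I),\qquad
\mathbf H_\epsilon(\mathbf X)=\mathbf X(\mathbf X^*\mathbf X+\epsilon\mathbf I)^{-1}\mathbf X^* .
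$$

Both functions are smooth with bounded first and second derivatives. As $\epsilon\to0$, $\mathbf H_\epsilon(\mathbf X)$ converges boundedly to the projection onto $\mathcal M(\mathbf X)$.

Let $\mathbf Y$ be $\mathbf X$ stacked on $\sqrt\epsilon\,\mathbf I_m$. Then $\mathbf H_\epsilon$ is the upper left block of the projection $\boldsymbol\Pi=\mathbf Y\mathbf Y^+$. Suppose $\mathbf X$ varies along a complex line $\mathbf X_0+\zeta\mathbf R$, and pad $\mathbf R$ with $m$ zero rows. With $\partial=\partial/\partial\zeta$ and $\nabla^2=4\partial\bar\partial$, direct differentiation gives

$$
\partial\boldsymbol\Pi=(\mathbf I-\boldsymbol\Pi)\mathbf R\mathbf Y^+,\qquad
\bar\partial\boldsymbol\Pi=(\partial\boldsymbol\Pi)^*,\qquad
\nabla^2F=4\|\partial\boldsymbol\Pi\|_F^2. \tag{A.6}
$$

In particular $F$ is subharmonic on complex lines. For real $\lambda$ we also have

$$
\frac{d}{d\lambda}F(\lambda\mathbf X)\Big|_{\lambda=1}=2\,{\rm tr}\,\mathbf H_\epsilon(\mathbf X)\le2m. \tag{A.7}
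$$

Put $\mathbf U=\mathbf Z+i\mathbf Z_1$. Multiplication by a scalar of modulus one preserves the law of $\mathbf U$ and leaves $F$ and $\mathbf H_\epsilon$ unchanged. Moreover

$$
a\mathbf U+ce^{i\psi}\bar{\mathbf U}=e^{i\psi/2}(a\mathbf U_\psi+c\bar{\mathbf U}_\psi),\qquad \mathbf U_\psi=e^{-i\psi/2}\mathbf U .
$$

Hence $F$ and $\mathbf H_\epsilon$, evaluated at $a\mathbf U+ce^{i\psi}\bar{\mathbf U}$ and viewed as random functions of $(a,c)$, have a law that does not depend on $\psi$. We refer to this as rotation invariance.

*Step 2: the first bound in (A.5).* The subharmonic function $\zeta\mapsto F(\mathbf U+\zeta\bar{\mathbf U})$ is at most $2m\log|\zeta|+O(1)$ at infinity. Jensen's formula gives $(2\pi)^{-1}\int_{\mathbb C}\nabla^2F\le2m$. Write $\mathbf J(\zeta)=\mathbf H_\epsilon(\mathbf U+\zeta\bar{\mathbf U})$. By (A.6), the radial derivative of $\mathbf J$ has squared Frobenius norm at most $\nabla^2F$. With $\rho=(1-\eta)/(1+\eta)$, the Cauchy–Schwarz inequality along radii gives

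$$
\frac1{2\pi}\int_0^{2\pi}\|\mathbf J(e^{i\psi})-\mathbf J(\rho e^{i\psi})\|_F^2\,d\psi\le\frac{1-\rho}{\rho}\,2m\le8\eta m .
$$

By rotation invariance, $E\|\mathbf J(1)-\mathbf J(\rho)\|_F^2\le8\eta m$. The matrices $\mathbf U+\bar{\mathbf U}$ and $\mathbf U+\rho\bar{\mathbf U}$ are positive multiples of $\mathbf Z$ and $\mathbf Z+i\eta\mathbf Z_1$. Letting $\epsilon\to0$ proves the bound.

*Step 3: the second bound in (A.5).* By the spectral representation, the covariance of $\mathbf Z$ is an integral, against a finite measure, of the covariances of the processes ${\rm Re}\{(g+ig')e^{i\omega t}\mathbf v\}$. Here $g,g'$ are independent standard normal and $\mathbf v\in\mathbb C^m$ is a unit vector. These covariances form a compact set, so by Carathéodory's theorem the integral equals a finite non-negative combination. We may therefore write

$$
\mathbf Z+i\eta\mathbf Z_1=\sum_l\zeta_l\mathbf R_l,\qquad \zeta_l=g_l+i\eta g_l' ,
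$$

where the sum is finite, the $g_l,g_l'$ are independent standard normal, and each $\mathbf R_l$ is a real matrix of rank at most two.

Let $\partial_l=\partial/\partial\zeta_l$. By (A.6), $\partial_l\mathbf H_\epsilon$ has rank at most two. For unit vectors $\mathbf u,\mathbf v$,

$$
\sum_t|\mathbf v^*\mathbf D_t\mathbf u|^2\le\kappa\sum_t\mathbf u^*\mathbf D_t\mathbf u\le\kappa .
$$

The singular value decomposition then gives $\sum_t|{\rm tr}(\mathbf D_t\,\partial_l\mathbf H_\epsilon)|^2\le2\kappa\|\partial_l\boldsymbol\Pi\|_F^2$. By the Poincaré inequality and (A.6),

$$
\sum_t{\rm Var}\{{\rm tr}(\mathbf H_\epsilon\mathbf D_t)\}\le4\sum_{t,l}E|{\rm tr}(\mathbf D_t\,\partial_l\mathbf H_\epsilon)|^2\le2\kappa\sum_lE\nabla_l^2F . \tag{A.8}
$$

Write $\zeta_l=u_l+iv_l$ and $\Psi(\eta)=EF(\mathbf Z+i\eta\mathbf Z_1)$. Gaussian integration by parts and (A.7) give

$$
\sum_lE\nabla_l^2F=\sum_lE\Big(u_l\frac{\partial F}{\partial u_l}+\eta^{-2}v_l\frac{\partial F}{\partial v_l}\Big)\le2m+(\eta^{-2}-1)\,\eta\Psi'(\eta).
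$$

To bound $\Psi'$, let $G(a,c)=EF(a\mathbf U+c\bar{\mathbf U})$ for $a,c>0$. By rotation invariance, $G(a,c)$ is the expected mean of a subharmonic function over the circle of radius $c$. Its partial derivative $G_c$ is therefore non-negative. By (A.7), $aG_a+cG_c\le2m$. Since $\Psi(\eta)=G(a,c)$ at $a=(1+\eta)/2$ and $c=(1-\eta)/2$,

$$
\Psi'(\eta)=(G_a-G_c)/2\le m/a\le2m .
$$

Thus $\sum_lE\nabla_l^2F\le4m/\eta$. Substituting in (A.8) and letting $\epsilon\to0$ completes the proof. ∎

The next lemma is a version of phase randomization (Theiler et al., 1992) with filters of finite length. We write $\hat a(\omega)=\sum_ua_ue^{-iu\omega}$, and $*$ for convolution in time.

**Lemma 2.** *Let $N\ge C$, and let $B\ge2$ and $L$ be integers with $BN^{0.01}\le L\le N/3$. There is a random real vector $\mathbf a=(a_u)_{|u|\le L}$ with the following properties.*

*(i) $\big||\hat a(\omega)|-1\big|\le N^{-10}$ for all $\omega$.*

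*(ii) $\|\mathbf a'\mathbf r\|_4\le C\|\mathbf r\|/\sqrt B$ for every fixed vector $\mathbf r$.*

*(iii) ${\rm Var}(\mathbf a'\mathbf M\mathbf a)\le C/B$ for every fixed matrix $\mathbf 0\preceq\mathbf M\preceq\mathbf I$.*

*(iv) Let $\mathbf v_t$ be a stationary Gaussian process with mean zero and dimension at most $N+1$, independent of $\mathbf a$. On any $2N$ consecutive times, the laws of $\mathbf v$ and $\mathbf a*\mathbf v$ are within $CN^{-9}$ in total variation.*

**Proof.** Fix a smooth function $\chi$ that equals 1 on $[-1/2,1/2]$ and has support inside $(-1,1)$. With $U_j$ independent and uniform on $[0,2\pi]$, put

$$
\theta(\omega)=\sum_{j=1}^{B-1}U_j\,\chi(B\omega/\pi-j),\qquad0\le\omega\le\pi .
$$

Extend $\theta$ to an odd $2\pi$-periodic function, which is smooth. Let $\mathbf a^\circ$ be the real sequence with Fourier transform $e^{i\theta}$, and let $\mathbf a$ be its restriction to $|u|\le L$.

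The $J$th derivative of $e^{i\theta}$ is bounded by $C_JB^J$, so $|a_u^\circ|\le C_J(B/|u|)^J$. Hence $\sum_{|u|>L}|a_u^\circ|\le C_JN^{1-J/100}$. Taking $J=1200$ proves (i).

For (ii) and (iii), pad $\mathbf r$ and $\mathbf M$ with zeros and work with $\mathbf a^\circ$. Frequencies are measured by $d\omega/(2\pi)$. Resampling $U_j$ changes $e^{i\theta}$ by at most 2, and only on the set $S_j=\{\omega:|B|\omega|/\pi-j|<1\}$. This set has measure $2/B$, and each frequency lies in at most two such sets. Let $\mathbf a^{(j)}$ be the resampled sequence. By Parseval's identity, for every $\mathbf r$,

$$
|(\mathbf a^\circ-\mathbf a^{(j)})'\mathbf r|^2\le c_j(\mathbf r)^2:=\frac8B\int_{S_j}|\hat r|^2,\qquad \sum_jc_j(\mathbf r)^2\le\frac{16}B\|\mathbf r\|^2 .
$$

Also $Ee^{i\theta(\omega)}=0$ unless $|\omega|$ is within $\pi/(2B)$ of 0 or $\pi$, so $\|E\mathbf a^\circ\|^2\le1/B$. The bounded differences inequality now gives (ii). By convexity, resampling $U_j$ lowers the quadratic form in (iii) by at most $2c_j(\mathbf M\mathbf a^\circ)$. Since $\|\mathbf M\mathbf a^\circ\|\le1$, the Efron–Stein inequality gives (iii).

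Given $\mathbf a$, filtering multiplies the spectral measure by $|\hat a|^2$. The covariance matrix of the filtered section therefore lies between $1-3N^{-10}$ and $1+3N^{-10}$ times the original one. The two Gaussian laws have a common support of dimension at most $4N^2$, so their Kullback–Leibler divergence is at most $CN^{-18}$. Pinsker's inequality gives (iv). ∎

**Proof of Proposition 3.** We may assume that $N$ is large. Take $\mathbf a$ from Lemma 2, independent of the process, with $B=\lfloor N^{1/2}\rfloor$ and $L=\lceil N^{3/4}\rceil$. Let $\tilde{\mathbf Z}$ and $\tilde{\mathbf H}$ be the design matrix and the projection for the filtered process $\mathbf a*\mathbf z$. Let $\mathbf T$ be the $N\times N$ matrix of circular convolution with $\mathbf a$, and denote its rows by $\mathbf a_{(t)}'$.

The matrices $\tilde{\mathbf Z}$ and $\mathbf T\mathbf Z$ agree outside their first and last $L$ rows. Their column spaces thus contain a common subspace of codimension at most $2L$ in each. The corresponding projections differ by at most $4L$ in squared Frobenius norm.

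Write $\mathbf H=\mathbf Q\mathbf Q'$, where $\mathbf Q$ has orthonormal columns. The projection onto $\mathcal M(\mathbf T\mathbf Z)$ is $\mathbf T\mathbf Q(\mathbf Q'\mathbf T'\mathbf T\mathbf Q)^{-1}\mathbf Q'\mathbf T'$. By Lemma 2(i), $\|\mathbf T'\mathbf T-\mathbf I\|\le3N^{-10}$, so this projection is within $CN^{-10}$ of $\mathbf T\mathbf H\mathbf T'$ in operator norm. Consequently

$$
\sum_t\big(\tilde H_{tt}-\mathbf a_{(t)}'\mathbf H\mathbf a_{(t)}\big)^2\le CL. \tag{A.9}
$$

By Lemma 2(i) and (ii), the matrices $\mathbf D_t=\frac12E\mathbf a_{(t)}\mathbf a_{(t)}'$ satisfy the assumptions of Lemma 1 with $\kappa=C/B$. Decompose the variance by conditioning on $\mathbf Z$, and apply Lemma 2(iii) and Lemma 1. This gives

$$
\sum_t{\rm Var}(\mathbf a_{(t)}'\mathbf H\mathbf a_{(t)})\le\frac{CN}B+4\sum_t{\rm Var}\{{\rm tr}(\mathbf H\mathbf D_t)\}\le\frac{CN}{\sqrt B}.
$$

With (A.9), we obtain $\sum_t{\rm Var}(\tilde H_{tt})\le CN^{3/4}$. Leverages lie in $[0,1]$, so Lemma 2(iv) gives ${\rm Var}(H_{tt})\le{\rm Var}(\tilde H_{tt})+CN^{-9}$. The proposition follows. ∎

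For an interval $I$ containing 0, let $r_I$ be the residual at time 0 in the ordinary least squares fit of $y_t$ on $\mathbf z_t$ over all of $I$. The fit of $e_t$ on $\mathbf z_t$ has the same residuals, so $r_I^2\le\sum_{t\in I}e_t^2$.

**Lemma 3.** *Let Conditions 1 and 2 hold with $\sigma=1$ and $m\le n$, and put $\lambda=N^{0.055}$. Then*

$$
\sum_{I\ni0,\ |I|\le2n+1}E(|r_I|-\lambda)_+^2\le CN^{1.97}.
$$

**Proof.** Again we may assume that $N$ is large. Take $\mathbf a$ from Lemma 2, independent of the process, with $B=\lfloor N^{0.96}\rfloor$ and $L=\lceil N^{0.97}\rceil$. Let $\mathbf r^\ell$ be the residual vector of the fit of $e_t$ on $\mathbf z_t$ over $\{1,\dots,\ell\}$. The function $S(\ell)=E\|\mathbf r^\ell\|^2$ is non-decreasing and at most $\ell$.

Fix $\ell\le2n+1$. Let $\mathbf r^+$ be the residual vector of the fit over $\{1-L,\dots,\ell+L\}$, extended by zeros. Let $\mathbf u$ be the restriction of $\mathbf a*\mathbf r^+$ to $\{1,\dots,\ell\}$. Let $\tilde{\mathbf r}$ be the least squares residual vector of $\mathbf a*e$ on $\mathbf a*\mathbf z$ over $\{1,\dots,\ell\}$. The vector $\mathbf u$ is the residual of this last regression at the coefficients of the longer, unfiltered fit. By Pythagoras' theorem and Lemma 2(i),

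$$
\|\mathbf u-\tilde{\mathbf r}\|^2=\|\mathbf u\|^2-\|\tilde{\mathbf r}\|^2\le(1+3N^{-10})\|\mathbf r^+\|^2-\|\tilde{\mathbf r}\|^2 .
$$

Consider any statistic lying between 0 and $\sum_{t=1}^\ell e_t^2$. Its $L_2$ norm is at most $CN$ for both the original and the filtered process. By Lemma 2(iv), coupling and the Cauchy–Schwarz inequality, its two expectations differ by at most $CN^{-3}$. This applies to $\|\mathbf r^\ell\|^2$ and to $\sum_t(|r_t^\ell|-\lambda)_+^2$. In particular,

$$
E\|\mathbf u-\tilde{\mathbf r}\|^2\le S(\ell+2L)-S(\ell)+C .
$$

As $\mathbf r^+$ is independent of $\mathbf a$, Lemma 2(ii) gives $Eu_t^4\le CE\|\mathbf r^+\|^4/B^2\le CN^{0.08}$. Moreover

$$
(|\tilde r_t|-\lambda)_+^2\le2(\tilde r_t-u_t)^2+2u_t^4/\lambda^2 .
$$

Combining these bounds,

$$
\sum_{t=1}^\ell E(|r_t^\ell|-\lambda)_+^2\le2\{S(\ell+2L)-S(\ell)\}+CN^{0.97}.
$$

By stationarity, the left side is the sum of $E(|r_I|-\lambda)_+^2$ over the intervals of length $\ell$ containing 0. Now sum over $\ell\le2n+1$. The differences of $S$ telescope to at most $2L\,S(2n+1+2L)\le CLN$, which proves the lemma. ∎

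**Proof of Theorem 1(i).** Let $m\le n$. Consider the frequencies $2\pi j/N$ with $|j|\le(m-1)/2$ if $m$ is odd, or with $1\le|j|\le m/2$ if $m$ is even. The projection $\boldsymbol\Pi$ onto these frequencies is a real $N\times N$ circulant matrix of rank $m$, with diagonal entries $m/N$.

Let $\mathbf G$ be an $N\times m$ matrix and $\mathbf g$ an $N$-vector, all of whose entries are independent standard normal. Define the process at times $0,\dots,n$ by

$$
\mathbf Z=\boldsymbol\Pi\mathbf G,\qquad \mathbf e=(\mathbf I-\boldsymbol\Pi)\mathbf g,\qquad \mathbf y=\mathbf Z\boldsymbol\beta+\mathbf e,
$$

and extend it with period $N$. For every $\boldsymbol\beta$, Conditions 1 and 2 hold with $\sigma^2=1-m/N$. The data (2.1) amount to $\mathbf Z$ and $y_1,\dots,y_n$.

Give $\boldsymbol\beta$ the prior $N(\mathbf 0,\lambda\mathbf I)$. Almost surely $\mathcal M(\mathbf Z)=\mathcal M(\boldsymbol\Pi)$. Given $\mathbf Z$, the vector $\mathbf y$ is therefore Gaussian with precision matrix $\lambda^{-1}(\mathbf Z\mathbf Z')^++\mathbf I-\boldsymbol\Pi$. The conditional variance of $y_0$ given the data is the reciprocal of the first diagonal entry of this matrix. It increases to $(1-m/N)^{-1}$ as $\lambda\to\infty$, and so does the Bayes risk, by monotone convergence. Dividing by $\sigma^2$ proves the bound.

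For $m>n$, take $\mathbf Z=\mathbf G$ and $\mathbf e=\mathbf g$. Then $\sigma=1$, and the precision matrix $(\lambda\mathbf Z\mathbf Z'+\mathbf I)^{-1}$ tends to zero. The Bayes risk is unbounded.

To verify Remark 2(ii), add to $e_t$ an independent white noise of variance $\epsilon$. This raises $\sigma^2$ by $\epsilon$ and does not decrease the conditional variance of $y_0$. That conditional variance is now continuous in $(\mathbf z_t)_{|t|\le n}$ and in the covariance matrix of $(e_t)_{|t|\le n}$. Next multiply all autocovariances at lag $u$ by $(1-|u|/J)_+$, and add white noise of variance $1/J$ to $\mathbf z_t$. For each $\boldsymbol\beta$, the resulting process is finitely dependent and its spectral density is bounded below by a positive multiple of the identity. Let $J\to\infty$, using Fatou's lemma, and then let $\epsilon\to0$ and $\lambda\to\infty$. The same lower bounds follow. ∎

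**Proof of Theorem 1(ii).** Put $\tau=\lceil(n+m)/2\rceil$, $Q=1+q_\tau$ and $k=\lfloor\delta n/28\rfloor$. For large $n$ we have $k\ge\max(8,\delta m/56)$ and $\tau-m-7k\ge\delta n/4$. Proposition 2 gives $\|Q\|_k\le K$ for a constant $K$ depending only on $\delta$. Every $I\in\mathcal I$ contains $[-\tau,\tau]$, so the leave-one-out identity gives $|y_0-\hat y_I|\le Q|r_I|$. If $\sigma=0$, all residuals vanish and the prediction is exact. We may therefore take $\sigma=1$.

Let $\mathcal E$ be the event $\{\bar h>m/N+N^{-0.05}\}$. On its complement, Proposition 1 gives

$$
E\{(\tilde y-y_0)^2;\mathcal E^c\}\le(1-m/N-N^{-0.05})^{-2}\le(1-m/N)^{-2}+C_\delta N^{-0.05}. \tag{A.10}
$$

By stationarity and Proposition 3, ${\rm Var}(\bar h)\le N^{-1}\sum_j{\rm Var}(h_j)\le CN^{-1/4}$. Since $E\bar h\le m/N$, Chebyshev's inequality gives $P(\mathcal E)\le CN^{-0.15}$. By (3.3) and Jensen's inequality,

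$$
E\{(\tilde y-y_0)^2;\mathcal E\}\le\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\big[4K^2E(r_I^2;\mathcal E)+E(Q^2r_I^2;Q>2K)\big].
$$

By Hölder's and Markov's inequalities, the last expectation is at most

$$
\|Q^2\|_4\,\|r_I^2\|_4\,P(Q>2K)^{1/2}\le CK^2N2^{-k/2},
$$

which is exponentially small in $n$. For the other term, with $\lambda=N^{0.055}$,

$$
E(r_I^2;\mathcal E)\le2\lambda^2P(\mathcal E)+2E(|r_I|-\lambda)_+^2 .
$$

As $|\mathcal I|\ge(\delta n/2)^2$, Lemma 3 bounds the average of the right side by $CN^{-0.04}+C_\delta N^{-0.03}$. Adding (A.10) completes the proof. ∎

**Proof of Theorem 2.** Write $w_j=w(j)=\min(j,n-j)$, so that $W=\lfloor n^2/4\rfloor$. In the $j$th window, every time with $|t|\le w_j/2$ has weight at least $w_j/2$. Hence

$$
h_j/(1-h_j)\le2q_{\lfloor w_j/2\rfloor}. \tag{A.11}
$$

Apply Proposition 2 with $\delta=1$ and $k=6m$ when $w_j\ge Cm$, and use $h_j\le1$ otherwise. This gives $\|h_j\|_{6m}\le Cm/w_j$ for all $j$ with $w_j>0$. It follows that $\|\bar h\|_{6m}\le Cm/n$.

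The windows with $w_j\ge n/4$ carry at least half of the total weight. By (A.11), $(1-\bar h)^{-1}\le2(1+2q_{\lfloor n/8\rfloor})$, whose $L_{6m}$ norm is at most $C$ when $n\ge Cm$. Put $\phi=(1-\bar h)^{-2}-1$. Since $0\le\phi\le2\bar h(1-\bar h)^{-2}$, Hölder's inequality gives

$$
\|\phi\|_{2m}\le Cm/n. \tag{A.12}
$$

Next write $r_j=e_0-\hat e_j$, where $\hat e_j$ is the fitted value at time 0 in the $j$th weighted regression of $e_t$ on $\mathbf z_t$. Then $w_j\hat e_j^2\le h_j\sum_tw(t+j)e_t^2$, and so

$$
\|\hat e_j\|_4^2\le\frac{\|h_j\|_4\,W\,\|e_0^2\|_4}{w_j}\le\frac{Cmn^2\sigma^2}{w_j^2}.
$$

Minkowski's inequality now gives $\|\bar r\|_4\le C\sqrt m\,\sigma$. By Hölder's inequality, (A.12) and Proposition 1,

$$
E(\bar r^2\phi)\le\|\phi\|_{2m}\,\|\bar r^2\|_1^{1-1/m}\,\|\bar r^2\|_2^{1/m}\le\frac{Cm}n\,(Cm)^{1/m}\sigma^2\le\frac{Cm}n\,\sigma^2 .
$$

The upper bound follows from $E(\tilde y_{\rm tri}-y_0)^2=E\bar r^2+E(\bar r^2\phi)$. The lower bound follows from Theorem 1(i), since $(1-x)^{-2}\ge1+2x$ for $0\le x<1$. ∎

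**Proof of Corollary 1.** Let $\mathbf c$ attain $\Lambda$, so that

$$
\Lambda={\rm Var}\big[\{\mathbf a(\mathbf s_0)-\mathbf A'\mathbf c\}'\mathbf x_0\big]+\mathbf c'\mathbf D\mathbf c .
$$

Put $\tilde{\mathbf c}=\mathbf D^{-1/2}\mathbf P\mathbf O(\mathbf O'\mathbf P\mathbf O)^{-1}\mathbf O'\mathbf D^{1/2}\mathbf c$. Then $\tilde{\mathbf c}\in\mathcal M(\mathbf B)$, $\mathbf A'\tilde{\mathbf c}=\mathbf A'\mathbf c$ and $\tilde{\mathbf c}'\mathbf D\tilde{\mathbf c}\le\mathbf c'\mathbf D\mathbf c/\gamma$. The kriging variance based on $\mathbf z_t=\mathbf B'\mathbf y_t$ therefore satisfies $\sigma^2\le\sigma(\mathbf s_0)^2+\Lambda/\gamma$. The nugget $\varepsilon_0(\mathbf s_0)$ is independent of the data and the factors, so

$$
E\{\tilde y_{\rm tri}-\xi_0(\mathbf s_0)\}^2=E(\tilde y_{\rm tri}-y_0)^2-\sigma(\mathbf s_0)^2 .
$$

The result now follows from Theorem 2. ∎
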